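# Layer-Normalized Networks at Finite Width: the Rate of Collapse and a Critical Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast random convolutional networks with layer normalization collapse to channel-wise constant functions when the depth $l$ may far exceed the width $C$. Labatie et al. bounded the non-collapsed power by $\rho^{l-1}$ plus an additive error, at fixed depth and for large enough width. We remove the additive error and show that the rate per layer is $\log\rho+\kappa/C+o(1/C)$, with an explicit $\kappa$ and matching upper and lower bounds. When the shift parameters are small, this correction produces a sharp critical width. For ReLU with Gaussian weights, constant scales $\gamma$ and shifts of size $\beta\to0$, the critical width is $(2-3/\pi+o(1))\,\gamma^2/\beta^2$. Above it the collapse is exponential, and below it the collapse stalls.

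## 1 Introduction

Layer Normalization (LN) [2] standardizes each input's activations jointly over positions and channels. This leaves individual channels free to become nearly constant, in which case the activation function acts almost linearly on them. Labatie, Masters, Eaton-Rosen and Luschi [1] proved that random networks do behave in this way.

Let $\Delta_l$ be the power of the normalized activations at layer $l$ that is not carried by the channel means. Let $\rho=\gamma^2/(\gamma^2+\beta^2)$, where $\gamma$ and $\beta$ are the root mean squares of the scale and shift parameters. Theorem 1 of [1] states that $\Delta_l\le\rho^{l-1}+\eta$ with probability $1-\delta$, once the widths exceed a threshold depending on $l$, $\eta$, $\delta$ and the dataset. For a network of given width, this does not determine the rate of decay, nor whether $\Delta_l$ tends to zero.

We address both questions. Our contributions are: (i) an upper bound without additive error, which holds at all depths of a fixed-width network when weights and shifts have bounded densities; (ii) the rate of collapse to order $1/C$, from above and from below; (iii) the asymptotically exact width at which exponential collapse sets in.

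We first review what is known at infinite and at finite width.

## 2 Known properties of the collapse

**Infinite width.** Mean-field theory separates an ordered phase, where inputs merge exponentially fast, from a chaotic phase [3, 4]. Xiao et al. [5] extended it to convolutions by decoupling spatial frequencies, a decomposition that we also use. Normalization is treated in [6, 7, 8], and [8] proves global convergence of the kernel sequence in fully connected networks.

*These results take the width to infinity before the depth.*

**One input at finite width.** The log-norm of an activation vector behaves as a random walk whose drift has a correction of order $1/C$ [9]. Kogler, Schwarz and Kittle [10] prove limit theorems for this walk and compute its drift in bias-free leaky ReLU networks.

*These results concern the size of activations, which LN fixes.*

**Two inputs at finite width.** Jakub and Nica [11] give an approximate recursion for the angle between two inputs in ReLU networks. Closest to our work, Caesar [12] computes the order-$1/C$ drift of the log-distance between two nearby inputs, by an expansion checked against simulations. That correction is negative, so finite width favors order. Both works treat fully connected networks without normalization.

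*We prove a global result for convolutional networks with LN. For small shifts, our correction has the opposite sign.*

**Borrowed tools.** We use the sign symmetry exploited in [1]. We also use small positive and negative powers of a distance as Lyapunov functions, as in the theory of stochastic flows [15].

## 3 Theoretical framework

**Propagation.** We use the model of [1]. Positions $\alpha$ lie on the torus $\mathbb Z_H\times\mathbb Z_W$, and $\mathcal D$ is a finite set of nonzero inputs. Starting from $z^0=\mathbf x\in\mathcal D$,
$$x^l=\omega^l*z^{l-1},\qquad y^l=\frac{x^l-\mu(x^l)}{\sigma(x^l)},\qquad z^l_{\alpha,c}=\phi(\gamma^l_c\,y^l_{\alpha,c}+\beta^l_c).$$
Convolutions are periodic, with $K\times K$ kernels and $C$ output channels. The mean $\mu$ and standard deviation $\sigma$ are taken over positions and channels for each input, and $y^l=0$ if $\sigma=0$. The activation $\phi$ is nonzero and positive homogeneous.

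LN is scale invariant, so without loss of generality $\gamma^2+\beta^2=1$ and
$$\phi(t)=\phi_o t+\phi_e|t|,\qquad \phi_o^2+\phi_e^2=1.$$
We set $a=2\phi_o\phi_e$. Thus $a=1$ for ReLU and $a=0$ for the identity.

**Definition 1 (random net [1]).** All parameters are independent. Weights are distributed as $w/\sqrt{\text{fan-in}}$, scales as $\sqrt\rho\,\Gamma$, and shifts as $\sqrt{1-\rho}\,B$, with $0<\rho<1$. The variables $w,\Gamma,B$ have second moment one and finite moments of all orders. The variables $w$ and $B$ are symmetric.

**Moments.** As in [1], $\mathcal P(y^l)$ is the mean square of $y^l$ over inputs, positions and channels, and $\mathcal P^{(1)}(y^l)$ is the mean square of its channel means. We study
$$\Delta_l=\mathcal P(y^l)-\mathcal P^{(1)}(y^l)=\operatorname{avg}_c\operatorname{Var}_{\mathbf x,\alpha}\big[y^l_{\alpha,c}\big].$$
We call $\mathcal D$ *nondegenerate* if some input is changed by a horizontal or vertical translation of two pixels.

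**The finite-width constant.** Let $G$ be a standard Gaussian, with $G,\Gamma,B$ independent. Set
$$U=\sqrt\rho\,\Gamma G+\sqrt{1-\rho}\,B,\qquad m_1=\mathbb E[\Gamma^2G\operatorname{sgn}U],\qquad m_2=\mathbb E[GU|U|],$$
$$\kappa=2-\rho^2+\frac{1+a^2}{2}\big(\mathbb EU^4-2\,\mathbb E\Gamma^4\big)-\frac{a^2}{2}\big(m_2^2-m_1^2\big).\tag{1}$$

## 4 Collapse at finite width

**Theorem 1 (collapse without additive error).** [Appendix B] *There are constants $A$ and $A_q$, depending only on $\phi$ and the laws of $w,\Gamma,B$ (and on $q$), such that the following holds.*

*(a) For all $C,L,q\ge1$ and $\delta>0$, with probability at least $1-\delta-A_q|\mathcal D|LC^{-q}$,*
$$\mathcal P(y^l)=1\quad\text{and}\quad\Delta_l\le(4|\mathcal D|/\delta)^2\,(\rho e^{A/C})^{l-1}\qquad\text{for all }l\le L.$$

*(b) Suppose that $w$ and $B$ have bounded densities. There is $C_*$, depending only on $\phi$, the laws, $\rho$ and $HW$, such that for $C\ge C_*$ we have $\rho e^{A/C}<1$ and*
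$$\mathbb E\,\Delta_l^{1/16}\le4|\mathcal D|\,(\rho e^{A/C})^{(l-1)/16}\qquad\text{for all }l\ge1.$$
*Moreover, almost surely, in all but finitely many layers $\phi$ is exactly linear on the values taken by each channel.*

**Discussion on the order of limits.** Under (b), a single width threshold gives $\Delta_l\le\rho^{l-1}+\eta$ for all $l$ simultaneously, with probability $1-\delta$. Indeed, Markov's inequality handles all layers beyond a constant depth, and [1] handles the others.

Some regularity is needed at unbounded depth. If $w$ has an atom, then infinitely many layers have all their filters equal, and $\mathcal P^{(1)}(y^l)=0$ in those layers.

**Theorem 2 (rate of collapse).** [Appendix C] *Fix $\rho$, $K\ge2$, a nondegenerate $\mathcal D$, and an activation $\phi$ that is not even. Suppose that $w$ is Gaussian or that $B$ has a bounded continuous density.*

*For all $\epsilon,\delta>0$ there is $M$ such that, for every $q$ and all large enough $C$, with probability at least $1-\delta$,*
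$$M^{-1}\rho^l\,e^{(\kappa-\epsilon)l/C}\;\le\;\Delta_l\;\le\;M\rho^l\,e^{(\kappa+\epsilon)l/C}\qquad\text{for all }l\le C^q.\tag{2}$$
*If in addition $w,\Gamma,B$ have bounded densities and $\phi(1)\phi(-1)\ne0$, then (2) holds simultaneously for all $l\ge1$.*

**Discussion on the rate.** The constant $\kappa$ does not depend on the law of the weights, the kernel size, the image size or the data. In [1], a matching lower bound is given only for the identity. By (2), ReLU has the same leading rate $\rho$, and changes only the prefactor and the correction. When $\kappa>0$, a bound $\Delta_l=O(\rho^l)$ fails once $l\gg C$.

The random-net experiment of [1] has $\kappa\approx1.3$. This positive sign agrees with the slightly slower decay reported there in very deep layers at $C=1024$.

For ReLU, the lower bound cannot hold at all depths. With Gaussian shifts, almost surely some layer outputs zero on every input, and $\Delta_l=0$ from then on.

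**Discussion on the mechanism.** Near a collapsed state, each spatial frequency is multiplied by its own random matrix. The collapsed component sees a real matrix, whereas a generic frequency sees a complex one. Norms fluctuate less under complex matrices, so they typically grow faster; compare [13] with [14]. Nonzero frequencies also escape LN's mean subtraction. Both effects have order $1/C$ per layer.

## 5 The critical width

When $\beta^2/\gamma^2$ has order $1/C$, the correction competes with $\log\rho$. As $\rho\to1$, the constant (1) tends to
$$\kappa_1=1+\frac{1+a^2}{2}\,\mathbb E\Gamma^4-\frac{3a^2}{\pi}\big(\mathbb E[\Gamma|\Gamma|]\big)^2\;\ge\;2-\frac3\pi,$$
with equality for ReLU and constant scales.

**Theorem 3 (critical width).** [Appendix D] *Fix $K\ge2$, a nondegenerate $\mathcal D$, the laws of $\Gamma$ and $B$, and an activation with $|\phi(1)|\ne|\phi(-1)|$. Let $w$ be Gaussian, and let $C\to\infty$ with $C\beta^2/\gamma^2\to\tau\in[0,\infty)$.*

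*(a) Suppose $\tau>\kappa_1$. For every $\epsilon>0$ there is $b$ such that, for every $q$, with probability tending to one,*
$$\Big|\frac Cl\log\Delta_l+(\tau-\kappa_1)\Big|\le\epsilon\qquad\text{for all }C^b\le l\le C^q.$$

*(b) Suppose $\tau<\kappa_1$. There is $b$ such that, for every $q$, with probability tending to one,*
$$\frac1L\sum_{l\le L}\Delta_l\ge C^{-b}\qquad\text{for all }L\le C^q.$$

**Discussion on the threshold.** In (a), $\Delta_l$ becomes exponentially small in $C$ at polynomial depth. In (b), its running average stays above one fixed power of $C$ over every polynomial range of depths. The nonlinearity still makes $\Delta_l$ small in case (b), but the decay stalls.

Since $A$ in Theorem 1(a) does not depend on $\rho$, that bound decays once $C$ exceeds a constant times $\gamma^2/\beta^2$, for small $\beta$. Theorem 3 shows that this order of width is necessary.

## 6 Summary and limitations

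We have replaced the fixed-depth bound of [1] by a two-sided law that remains valid at depths far beyond the width, and we have located the width at which exponential collapse begins.

Theorems 2 and 3 are asymptotic in $C$ at fixed image size and dataset. Theorem 3 requires Gaussian weights, and we have not optimized its exponent $b$. All results concern random parameters and periodic boundaries. We make no claim about trained networks.

## Appendix A. Additional notations

**Arrays.** We write $\|u\|$ for the root mean square of the entries of $u$, and $\langle u,v\rangle$ for the average of the entrywise product $u\odot v$, without complex conjugation. Let $\mathsf n(u)=u/\|u\|$ and $\mathsf n(0)=0$. Whenever the denominators are nonzero,
$$\|\mathsf n(u)-\mathsf n(v)\|^2\le\frac{\|u-v\|^2}{\|u\|\,\|v\|},\qquad\|\mathsf n(u)-\mathsf n(v)\|\le\frac{2\|u-v\|}{\|u\|}.\tag{3}$$
Let $n=HW$. For each of the $n$ frequencies $k$ of the torus, let $\hat u(k)=\operatorname{avg}_\alpha e^{-ik\cdot\alpha}u_\alpha$. Set
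$$\mathcal V(u)=\sum_{k\ne0}\|\hat u(k)\|^2,\qquad\mathcal V_2(u)=\sum_{2k\ne0}\|\hat u(k)\|^2=\tfrac12\operatorname{avg}_{\alpha'}\|u-u_{\cdot+2\alpha'}\|^2.$$
Nondegeneracy means that $\mathcal V_2(\mathbf x_0)>0$ for some $\mathbf x_0\in\mathcal D$.

**Reference trajectory.** We also feed the all-ones input to the network and mark its tensors with a star. They are spatially constant at every layer. For each input, let $u^l=\mathsf n(z^l)$ and $d_l=\|u^l-u^{*l}\|$. For any $\mathbf x_0\in\mathcal D$,
$$|\mathcal D|^{-1}\,\mathcal V(y^l(\mathbf x_0))\le\Delta_l\le\max_{\mathbf x}\|y^l(\mathbf x)-y^{*l}\|^2.\tag{4}$$

**One layer.** We drop the layer index. By scale invariance, a layer may be fed the unit tensor $u$. It then produces $x,y,z$ and $u^+=\mathsf n(z)$. We have $x_{\alpha,c}=w_c\cdot r_\alpha$, where $r_\alpha$ is the receptive field of $u$ at $\alpha$ divided by $\sqrt{\text{fan-in}}$. Periodicity gives $\operatorname{avg}_\alpha|r_\alpha|^2=\|u\|^2$. We put $Q=\|\sigma z\|^2$.

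**Probability.** Estimates for a layer are conditional on earlier layers and uniform in the incoming tensors. Constants $A,c>0$ may change from line to line. We write $X=O_*(t)$ if $\|X\|_{L^q}\le A_qt$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(C^{-q})$ for every $q$, written $O(C^{-\infty})$. We use four standard facts.

- By the Marcinkiewicz–Zygmund inequality, a sum of independent centered variables $O_*(t_i)$ is $O_*((\sum t_i^2)^{1/2})$. In particular, a channel average of i.i.d. $O_*(1)$ terms equals its mean plus $O_*(C^{-1/2})$.
- By Ville's inequality, a nonnegative supermartingale ever exceeds $t$ times its initial value with probability at most $1/t$. To *kill* a process is to set it to zero from then on.
- If independent variables have densities bounded by $D$, then any linear combination of them whose coefficient vector has Euclidean norm one has density bounded by $\sqrt2D$ [16, Theorem 1.2].
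- The *flip*, which negates a layer's weights and shifts, preserves their law and negates every pre-activation. So for pre-activations $X,X'$ and any flip-invariant $Z\ge0$,
$$\mathbb E\,Z(\phi(X)-\phi(X'))^2=\mathbb E\,Z\big[\phi_o^2(X-X')^2+\phi_e^2(|X|-|X'|)^2\big]\le\mathbb E\,Z(X-X')^2.\tag{5}$$

## Appendix B. Proof of Theorem 1

### B.1 Required lemma

**Lemma 1.** *Feed a layer with arbitrary arrays $r,r'$ such that $\operatorname{avg}|r_\alpha|^2=\operatorname{avg}|r'_\alpha|^2=1$. Let $d^2=\operatorname{avg}|r_\alpha-r'_\alpha|^2$ and $d^+=\|u^+-u'^+\|$. With constants depending only on $\phi$ and the laws of $w,\Gamma,B$:*

*(i) The quantities $\mu$, $\sigma-1$, $Q-1$ and $\|\sigma z-\phi(\boldsymbol\gamma x+\boldsymbol\beta)\|$ are $O_*(C^{-1/2})$. Also $\mathbb EQ=1-\mathbb E\mu^2\ge1-1/C$.*

*(ii) W.o.p. $\|y-y'\|\le2d$. If $r$ comes from a tensor $u$, then w.o.p. $\mathcal V(y)\ge\mathcal V(u)/2$.*

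*(iii) The event $\mathcal G=\{Q,Q'\ge1/2\}$ holds w.o.p., and $\mathbb E[d^+1_{\mathcal G}]\le(\rho e^{A/C})^{1/2}d$.*

Here $\boldsymbol\gamma=(\gamma_c)$ and $\boldsymbol\beta=(\beta_c)$ act channel by channel.

**Proof.** (i) The channels of $x$ are i.i.d. and centered. Each has norm $O_*(1)$ and expected squared norm one. This gives the estimates on $\mu$ and $\sigma$, as well as $\mathbb E\mu^2\le1/C$. By homogeneity,
$$\sigma z=\phi\big(\boldsymbol\gamma(x-\mu)+\sigma\boldsymbol\beta\big).\tag{6}$$
Since $\phi$ is $\sqrt2$-Lipschitz, this tensor is within $\sqrt2(\|\boldsymbol\gamma\||\mu|+\|\boldsymbol\beta\||\sigma-1|)$ of $\phi(\boldsymbol\gamma x+\boldsymbol\beta)$. The squared norm of the latter is an i.i.d. average, of mean one by the flip. Hence $Q-1=O_*(C^{-1/2})$. Applying the flip to (6) gives $\mathbb EQ=\mathbb E\sigma^2=1-\mathbb E\mu^2$.

(ii) Averaging over channels gives $\|x-x'\|^2=d^2(1+O_*(C^{-1/2}))$ and $\mathcal V(x)=\mathcal V(u)(1+O_*(C^{-1/2}))$. Conclude with (i) and (3).

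(iii) Let $R=\sigma\sigma'\|z-z'\|^2$. By (5), the independence of the scales, and (3),
$$\mathbb ER\le\rho\,\mathbb E\big[\sigma\sigma'\|y-y'\|^2\big]\le\rho\,\mathbb E\|x-x'\|^2=\rho d^2.$$
On $\mathcal G$, (3) gives $(d^+)^2\le R/\sqrt{QQ'}$. Furthermore,
$$Q^{-1}1_{Q\ge1/2}\le1-(Q-1)+2(Q-1)^2,$$
and the right side has expectation at most $1+A/C$ by (i). Hence $\mathbb E[(QQ')^{-1/2}1_{\mathcal G}]\le1+A/C$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Proof of Theorem 1(a)

Pair each input with the reference. The process $d_l(\rho e^{A/C})^{-l/2}$, killed when $\mathcal G$ first fails, is a supermartingale that starts at most at $2$. By Ville's inequality, with probability at least $1-\delta$ it stays at most $2|\mathcal D|/\delta$ for every input.

The events of Lemma 1(ii) and (iii) hold for all inputs and all $l\le L$, except with probability $A_q|\mathcal D|LC^{-q}$. On them we have $\sigma>0$, hence $\mathcal P(y^l)=1$, and also $\|y^l-y^{*l}\|\le2d_{l-1}$. Conclude with (4). ∎

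### B.3 Proof of Theorem 1(b)

Here $A'$ and $O(C^{-\infty})$ may also depend on $\rho$ and $n$.

**The exceptional event.** Suppose that $u$ and $u^*$ are unit tensors. Choose $\alpha$ with $|r_\alpha|\ge1$. Then $\sigma\ge|x_{\alpha,1}-x_{\alpha,2}|/\sqrt{2nC}$, and $x_{\alpha,1}-x_{\alpha,2}$ has a bounded density. Next, if $0<\|z\|\le t$, then some pre-activation has modulus at most $A'\sqrt C\,t$. Using the density of the shifts,
$$\mathbb P(\sigma\le t)+\mathbb P(0<\|z\|\le t)\le A'C^2t.$$
Let $Z=1_{z\ne0}/\|z\|+1_{z^*\ne0}/\|z^*\|$. It follows that $\mathbb E\sigma^{-1/2}+\mathbb EZ^{1/2}\le A'C^2$. By (3),
$$\|y-y^*\|\le2\|x-x^*\|\,\sigma^{-1},\qquad d^+\le6\max_c|\gamma_c|\,\|x-x^*\|\,\sigma^{-1}Z.$$
Let $\mathcal B$ be any event of probability $O(C^{-\infty})$. Hölder's inequality with four exponents equal to $4$ gives
$$\mathbb E\big[\big((d^+)^{1/8}+\|y-y^*\|^{1/8}\big)1_{\mathcal B}\big]=O(C^{-\infty})\,d^{1/8}.\tag{7}$$

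**Iteration.** Let $\psi=d^{1/8}$, except that $\psi=4/\rho$ when exactly one of $u,u^*$ is zero (in which case $d=1$). We claim that, for $C\ge C_*$ and after increasing $A$ by one,
$$\mathbb E\psi^+\le(\rho e^{A/C})^{1/16}\psi,\qquad\mathbb E\|y-y^*\|^{1/8}\le2\psi.\tag{8}$$

- If neither tensor is zero, this follows from Lemma 1, Jensen's inequality and (7).
- If both are zero, then the two outputs agree.
- If exactly one is zero, its output is $\phi(\boldsymbol\beta)$, which vanishes with probability at most $2^{-C}$. The other output is nonzero w.o.p. So $\mathbb E\psi^+\le4=\rho\psi$, and the second bound is trivial.

Iterating (8) gives $\mathbb E\|y^l-y^{*l}\|^{1/8}\le4(\rho e^{A/C})^{(l-1)/16}$. With (4), this proves the moment bound.

**Linearity.** Let $\mathcal K_l$ be the event that $|\gamma_cy^*_c+\beta_c|<|\gamma_c|\,|y_{\alpha,c}-y^*_c|$ for some input, position and channel of layer $l$. Outside $\mathcal K_l$, no channel takes both signs. Integrating first over the scales and shifts,
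$$\mathbb P(\mathcal K_l)\le\mathbb E\min\big(1,A'C^{3/2}\max_{\mathbf x}\|y^l-y^{*l}\|\big)\le A'C|\mathcal D|(\rho e^{A/C})^{(l-1)/16}.\tag{9}$$
The Borel–Cantelli lemma concludes the proof. ∎

## Appendix C. Proof of Theorem 2

### C.1 Additional notations

From now on $K\ge2$, and constants may depend on $K$ and $\mathcal D$. We work under either of two hypotheses:

- **(R1)** $w$ is Gaussian. The lemmas are then uniform over $\rho\in[\rho_0,1)$, for any fixed $\rho_0>0$.
- **(R2)** $B$ has a bounded continuous density, and $\rho$ is fixed.

The convolution acts on each frequency by $\hat x(k)=\Omega(k)\hat u(k)$. Here $\Omega(k)=\sum_je^{ik\cdot j}\omega_j$, and $j$ runs over the kernel offsets. Let $\chi(k)=K^{-2}\sum_je^{ik\cdot j}$. The kernel contains adjacent offsets in both directions, so
$$\vartheta=\max_{k\ne0}|\chi(k)|<1.$$

We view a spatially constant unit tensor $u^*$ as a vector. We set $g=\Omega(0)u^*$ and $U_c=\gamma_cg_c+\beta_c$. Let $X$ be either $y^*_c$ or $(g_c-m)/\varsigma$, with $m\in\mathbb R$ and $\varsigma\in[1/2,2]$ deterministic. Then
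$$\mathbb P\big(|\gamma_cX+\beta_c|<|\gamma_c|t\big)\le At.\tag{10}$$
Under (R2), this follows from the density of $\beta_c$. Under (R1), it follows from the bounded density of $X$. In particular, the density of $y_c^*$ is proportional to $(1-y^2/(C-1))_+^{(C-4)/2}$.

Let $s_c=\gamma_c\phi'(\gamma_cy^*_c+\beta_c)$. The derivative $J$ of the map $u\mapsto u^+$ at $u^*$ acts on each frequency separately:
$$J(k)v=Q^{-1/2}\,s\odot\Omega(k)v\quad(k\ne0),\qquad J(0)v=Q^{-1/2}\,\Pi'\big(s\odot\Pi\,\Omega(0)v\big).\tag{11}$$
Here $Q$ is that of the reference, $\Pi$ projects orthogonally to $\mathbf 1$ and $y^*$, and $\Pi'$ projects orthogonally to $z^*$. Note that $J(0)u^*=0$.

### C.2 Required lemmas

**Lemma 2 (coarse estimates).** *Let $u,u^*$ be unit tensors, with $u^*$ spatially constant and $d=\|u-u^*\|$. Let $X_\alpha=\gamma_1x_{\alpha,1}+\beta_1$. Then w.o.p.:*

*(i) $(d^+)^2=\rho d^2-4\phi_e^2\operatorname{avg}_\alpha\mathbb E(X_\alpha U_1)_-+O(C^{-1/3})$, where $t_-=\max(-t,0)$;*

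*(ii) $\mathcal V_2(u^+)\ge\phi_o^2\rho\,\mathcal V_2(u)-O(C^{-1/3})$;*

*(iii) $\|\hat u^+(k)\|^2\ge\rho\big(1-A(d+C^{-1/3})^{1/4}\big)\|\hat u(k)\|^2$ for all $k\ne0$.*

**Proof.** By Lemma 1(i), we may replace $u^+$ by $\phi(\boldsymbol\gamma x+\boldsymbol\beta)$ at cost $O(C^{-1/3})$, and likewise for the reference. We may then replace channel averages by their means. The identity in (5) gives (i) and (ii).

For (iii), let $\zeta=C^{-1/3}$ and
$$R_c=2\max_\alpha|x_{\alpha,c}-g_c|+\zeta(2+|g_c|),\qquad I_c=1\{|U_c|\ge|\gamma_c|R_c\}.$$
W.o.p. $|\mu|\le\zeta$ and $|\sigma^{-1}-1|\le\zeta$, so that $|y_{\alpha,c}-g_c|\le R_c$ for all $\alpha,c$. Then $\phi$ is linear on each channel with $I_c=1$, and
$$\|\hat u^+(k)\|^2\ge Q^{-1}\operatorname{avg}_cI_c\,\gamma_c^2\,\phi'(U_c)^2\,|\hat x_c(k)|^2.$$
The terms are i.i.d. and $O_*(\rho\|\hat u(k)\|^2)$. Without the factor $I_c$, their mean is $\rho\|\hat u(k)\|^2$ by the flip.

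Since $\mathbb ER_c\le A(d+\zeta)$, Markov's inequality and (10) give $\mathbb P(I_c=0)\le A\sqrt{d+\zeta}$. By Cauchy–Schwarz, the factor $I_c$ lowers the mean by a fraction at most $A(d+\zeta)^{1/4}$. Concentration of the average and of $Q$ gives (iii). ∎

We fix $\eta\in(0,1/8]$ so small that the bracket in (iii) is at least $1/2$ when $d\le\eta$ and $C$ is large.

The next lemma computes $\kappa$. Let $u^*\in\mathbb R^C$ and $v\in\mathbb C^C$ be unit vectors. If $k=0$, we require $v$ to be real and orthogonal to $u^*$. Call the pair $(u^*,v)$ *spread* if all its entries have modulus at most $C^{1/4}$. Put $h=\Omega(k)v$ and
$$t=|\mathbb Eg_1h_1|=|\chi(k)\langle u^*,v\rangle|,\qquad\varpi=|\mathbb Eh_1^2|=|\chi(2k)\langle v,v\rangle|.$$
Let $\tilde N=\|s\odot h\|^2/\rho$. Set $N=\tilde N$ if $k\ne0$, and $N=\|s\odot\Pi h\|^2/\rho$ if $k=0$. By (11),
$$\|J(k)v\|^2\le\rho N/Q,\qquad\text{with equality if }k\ne0.\tag{12}$$
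Let $\ell$ be the logarithm of its argument clipped to $[1/2,2]$. Set $Y=\ell(N)-\ell(Q)$ and $v^+=\mathsf n(J(k)v)$.

**Lemma 3 (one linearized layer).**

*(i) $N-1$ and $Y$ are $O_*(C^{-1/2})$, and $\mathbb EY\le A/C$. If $k\neq0$, then $|\mathbb EY|\le A/C$.*

*(ii) For a spread pair, $C\,\mathbb EY\le\kappa+At+o(1)$. If also $k\ne0$, then $C\,\mathbb EY\ge\kappa-At-A\varpi-o(1)$.*

*(iii) W.o.p. the pair $(u^{*+},v^+)$ is spread. If $k\ne0$, then w.o.p. $|\langle u^{*+},v^+\rangle|\le t+o(1)$ and $|\langle v^+,v^+\rangle|\le\varpi+o(1)$.*

**Proof.** In this proof $\mu,\sigma,Q$ are those of the reference. We use the identities $\phi'(\xi)^2=1+a\operatorname{sgn}\xi$ and $\phi(\xi)\phi'(\xi)=\xi+a|\xi|$.

For a spread pair, $(g_1,h_1)$ is a sum of independent terms with coefficients $O(C^{-1/4})$, and all its moments are bounded. By Lindeberg's theorem, applied along subsequences on which the covariance converges, the single-channel expectations below are uniformly within $o(1)$ of their values for Gaussian weights. Under (R2), the sign function becomes continuous after averaging over $\beta_1$, so it causes no difficulty here.

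**Step 1: the variance of $Q$.** The function $\phi^2$ has a Lipschitz derivative. Expanding the squared norm of (6) around $U_c$ gives
$$Q=\operatorname{avg}\phi(U_c)^2-2\mu\operatorname{avg}\gamma_c(U_c+a|U_c|)+2(\sigma-1)\operatorname{avg}\beta_c(U_c+a|U_c|)+O_*(C^{-1}).$$
By the flip, the last two averages have means $a\,\mathbb E[\gamma_1|U_1|]$ and $1-\rho$. For a spread pair, Gaussian integration by parts gives $2\,\mathbb E[\gamma_1|U_1|]=m_2+o(1)$. Also $2(\sigma-1)=\operatorname{avg}(g_c^2-1)+O_*(C^{-1})$.

Hence, up to an error $o(C^{-1/2})$ in $L^2$, $Q-1$ is the average of the centered i.i.d. terms
$$\phi(U_c)^2-1-am_2g_c+(1-\rho)(g_c^2-1).$$
We have $\mathbb E\phi(U)^4=(1+a^2)\mathbb EU^4$, $\mathbb E[\phi(U)^2G]=am_2$ and $\mathbb E[\phi(U)^2(G^2-1)]=2\rho$. Therefore
$$C\,\mathbb E(Q-1)^2=v_Q+o(1),\qquad v_Q=(1+a^2)\mathbb EU^4-1-a^2m_2^2+2(1-\rho^2).\tag{13}$$
Since the reference is spatially constant, $\mathbb E\mu^2=1/C$. So $\mathbb EQ=1-1/C$ exactly, for every pair.

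**Step 2: decoupling the signs.** For $\theta=(m,\varsigma)$, set
$$f_c(\theta)=\Gamma_c^2|h_c|^2\operatorname{sgn}\big(\gamma_c(g_c-m)/\varsigma+\beta_c\big),\qquad F(\theta)=\mathbb Ef_1(\theta).$$
Then $\tilde N=\operatorname{avg}\big(\Gamma_c^2|h_c|^2+af_c(\mu,\sigma)\big)$ when $\sigma>0$. The flip gives $\mathbb E\tilde N=1$ and $F(0,\varsigma)=0$.

Let $\Theta=\{|m|,|\varsigma-1|\le C^{-0.49}\}$, which contains $(\mu,\sigma)$ w.o.p. We claim that w.o.p.
$$\operatorname{avg}\big(f_c(\theta)-f_c(0,1)\big)=F(\theta)+O(C^{-0.7})\qquad\text{for all }\theta\in\Theta.\tag{14}$$

Set $f_c$ to zero if one of $|g_c|,|h_c|,|\Gamma_c|$ exceeds $C^{0.001}$. W.o.p. this changes no channel, and it changes means by $O(C^{-\infty})$. By (10), the sign in a retained channel varies over a given subset of $\Theta$ of diameter $\zeta$ with probability at most $A\zeta C^{0.001}$.

So $f_c(\theta)-f_c(0,1)$ is bounded by $2C^{0.004}$ and has variance $O(C^{-0.48})$. Bernstein's inequality and a union bound give (14) on a grid of mesh $1/C$. W.o.p., in each grid cell at most $C^{0.01}$ signs vary, and $F$ varies by $O(C^{-0.99})$ on a cell. This proves (14).

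The same estimate shows that w.o.p.
$$s_c=\gamma_c\phi'(U_c)\quad\text{for all but }C^{0.52}\text{ channels}.\tag{15}$$

**Step 3: the variance of $\tilde N$.** For Gaussian weights, $\mathbb E[|h_1|^2\mid g_1]=1+t^2(g_1^2-1)$. Let $\varphi$ be the standard Gaussian density and $p_t(\xi)=(1+t^2(\xi^2-1))\varphi(\xi)$. Then
$$F(\theta)=\int\mathbb E\big[\Gamma_1^2\operatorname{sgn}(\gamma_1\xi+\beta_1)\big]\,\varsigma\,p_t(\varsigma\xi+m)\,d\xi.$$
Differentiating $p_t$ gives $\partial_mF=-m_1+O(t)+o(1)$ on $\Theta$, uniformly in $\rho$.

Under (R2), let $p_\beta$ be the density of $\beta_1$. Then
$$\partial_mF=-2\varsigma^{-1}\,\mathbb E\big[\Gamma_1^2|h_1|^2\gamma_1\,p_\beta(\gamma_1(g_1-m)/\varsigma)\big].$$
This is always bounded. For a spread pair, it is within $o(1)$ of its Gaussian value.

In both cases $|F(\mu,\sigma)|\le A|\mu|$ w.o.p. Since $\tilde N=O_*(1)$ controls the exceptional event, (14) gives $\tilde N=1+O_*(C^{-1/2})$.

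For a spread pair, up to an error $(O(t)+o(1))C^{-1/2}$ in $L^2$, $\tilde N-1$ is the average of the centered i.i.d. terms
$$\Gamma_c^2|h_c|^2(1+a\operatorname{sgn}U_c)-1-am_1g_c.$$
For Gaussian weights, $\mathbb E|h_1|^4=2+\varpi^2$. Hence
$$C\,\mathbb E(\tilde N-1)^2=v_N+(1+a^2)\,\mathbb E\Gamma^4\,\varpi^2+O(t)+o(1),\tag{16}$$
where $v_N=2(1+a^2)\mathbb E\Gamma^4-1-a^2m_1^2$.

**Step 4: the zero frequency.** Here $t=0$, and the flip gives $\mathbb EN=\mathbb E\|\Pi h\|^2\le1$. We have $h-\Pi h=\langle h,\mathbf 1\rangle\mathbf 1+\langle h,y^*\rangle y^*$, and both coefficients are $O_*(C^{-1/2})$. Thus
$$\rho(N-\tilde N)=-2\langle h,\mathbf 1\rangle\langle s^2\odot h,\mathbf 1\rangle-2\langle h,y^*\rangle\langle s^2\odot h,y^*\rangle+O_*(C^{-1}),$$
which is $O_*(C^{-1/2})$.

In the two products involving $s^2$, replace $s_c$ using (15) and replace $y^*$ by $g$. This costs $O_*(C^{-1/3})$ and leaves i.i.d. averages. For a spread pair their means are $o(1)$, because $h_1$ and $g_1$ are independent for Gaussian weights. So $N-\tilde N=o(C^{-1/2})$ in $L^2$, and (16) holds for $N$ as well.

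**Step 5: logarithms.** For all $\xi\ge0$,
$$\ell(\xi)=(\xi-1)-\tfrac12(\xi-1)^2+O(|\xi-1|^3).$$
This gives (i). For a spread pair, (13) and (16) give
$$C\,\mathbb EY=C(\mathbb EN-1)+1+\tfrac12(v_Q-v_N)-\tfrac12(1+a^2)\mathbb E\Gamma^4\varpi^2+O(t)+o(1).$$
Since $1+(v_Q-v_N)/2=\kappa$, this proves (ii).

**Step 6: overlaps.** By (15), concentration and the flip, w.o.p.
$$\langle s\odot h,z^*\rangle=\rho\,\mathbb Eg_1h_1+o(1),\qquad\langle s\odot h,s\odot h\rangle=\rho\,\mathbb Eh_1^2+o(1),$$
while $\|s\odot h\|^2=\rho+o(1)$ and $\|z^*\|=1+o(1)$. This gives the two inequalities of (iii).

For $k=0$, Step 4 and the first relation show that $\Pi$ and $\Pi'$ change the vector by $o(1)$ in norm. In all cases, the vectors being normalized therefore have norms bounded below w.o.p., and entries $O_*(1)$. So the new pair is spread w.o.p. ∎

Given $\epsilon>0$, we write
$$\lambda_\pm=\log\rho+(\kappa\pm\epsilon)/C.$$

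**Lemma 4 (a block of nonlinear layers).** *For every $\epsilon>0$ there are $T\ge1$, $p\in(0,1/32]$ and $b_0\ge12$ such that the following holds for large $C$.*

*Let $u,u^*$ be unit tensors with $C$ channels, with $u^*$ spatially constant and $d=\|u-u^*\|\le C^{-b_0}$. Fix $k_0$ with $2k_0\neq0$, and set*
$$V=\sum_k\|\hat u(k)-\hat u^*(k)\|^{2p},\qquad S=\|\hat u(k_0)\|^2.$$
*Let $V',S'$ be the same quantities $T$ layers later. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C^2\sqrt d+O(C^{-\infty})$ such that*
$$\mathbb E[V'1_{\mathcal E}]\le e^{pT\lambda_+}V\qquad\text{and, if }S>0,\qquad\mathbb E[S'^{-p}1_{\mathcal E}]\le e^{-pT\lambda_-}S^{-p}.$$

Note that $d^{2p}\le V\le nd^{2p}$.

**Proof. The linearized block.** Fix $k$ and a unit vector $v$ as in Lemma 3. For $k=0$, the orthogonality requirement loses nothing, since $J(0)u^*=0$, and it is preserved by $\Pi'$.

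Apply Lemma 3 along the $T$ layers, and let $\Sigma=Y_1+\dots+Y_T$. On the negligible event that a vector vanishes, set the remaining $Y_j$ to zero. By (12), w.o.p.
$$\|J_T(k)\cdots J_1(k)v\|^2\le\rho^Te^{\Sigma},\qquad\text{with equality if }k\ne0.$$

W.o.p. the pair is spread from the second layer on, and $t_j\le\vartheta^j+o(1)$. If $2k\ne0$, then also $\varpi_j\le\vartheta^j+o(1)$. So there is $A_0$, independent of $T$, such that for large $C$
$$C\,\mathbb E\Sigma\le T\kappa+A_0,\qquad C\,\mathbb E\Sigma^2\le A_0T^2,$$
and $C\,\mathbb E\Sigma\ge T\kappa-A_0$ if $2k\ne0$.

Choose $T\ge4A_0/\epsilon$, and then $p\le\min\{1/(32T),\epsilon/(4A_0T)\}$. Then $p|\Sigma|\le1$. The inequality $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$ gives
$$\mathbb Ee^{p\Sigma}\le e^{pT(\kappa+\epsilon/2)/C},\qquad\mathbb Ee^{-p\Sigma}\le e^{-pT(\kappa-\epsilon/2)/C}\quad\text{if }2k\ne0.\tag{17}$$

**The nonlinear block.** W.o.p., in each of the $T$ layers all parameters have modulus at most $C$, and the reference has $\sigma,\|z^*\|\in[1/2,2]$.

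Freeze $\phi$ in each channel to the linear map $\xi\mapsto\phi'(\gamma_cy^*_c+\beta_c)\xi$. The frozen block is a composition of affine maps with norms polynomial in $C$, and of the map $\mathsf n$ near points of norm in $[1/2,2]$. So there is $A_1=A_1(T)$ such that, within distance $C^{-A_1}$ of $u^*$, all tensors of the frozen block and all its factors $Q$ have first and second derivatives at most $C^{A_1}$.

By (10), except with probability $ATC\sqrt d$, we have $|\gamma_cy^*_c+\beta_c|\ge|\gamma_c|\sqrt d$ in all channels of the block. For $b_0$ large, every entry of $y-y^*$ in the frozen block has modulus at most $\sqrt d$. By induction on the layers, the frozen block and the true block then agree at $u$.

Let $\mathcal E$ be the intersection of these events with the w.o.p. events of the linearized block, one for each frequency of $u-u^*$. On $\mathcal E$, the outputs $u',u^{*\prime}$ satisfy
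$$u'-u^{*\prime}=J_T\cdots J_1(u-u^*)+O(C^{A_1}d^2),$$
$$\hat u'(k_0)=\big(1+O(C^{A_1}d)\big)\,J_T(k_0)\cdots J_1(k_0)\,\hat u(k_0).$$
The second error is a scalar factor. Indeed, a frozen layer acts on a nonzero frequency exactly as in (11), with the $Q$ of the input in place of that of the reference.

The map $\xi\mapsto\xi^{2p}$ is subadditive. For $b_0$ large, the first error therefore adds at most $C^{-2}V$ to $V'$. The second multiplies $S'^{-p}$ by at most $1+C^{-2}$. Both are absorbed by the slack $\epsilon/2$ in (17). ∎

### C.3 Proof of Theorem 2

Fix $\mathbf x_0$ with $\mathcal V_2(\mathbf x_0)>0$. The constants $M_i$ below do not depend on $C$ or $q$.

**Constant depth.** By Lemma 2(i), there is a constant $l_0\ge1$ such that w.o.p. $d_l\le\eta$ for all inputs and all $l_0\le l\le C^q$. Since $\phi_o\ne0$, Lemma 2(ii) gives $\mathcal V_2(u^l(\mathbf x_0))\ge c$ for $l\le l_0$, w.o.p.

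At layer $l_0$, choose $k_0$ with $2k_0\ne0$ that carries the most power. Put $S_l=\|\hat u^l(k_0)\|^2$ for the input $\mathbf x_0$. By Lemma 2(iii), w.o.p.
$$S_{l_0}\ge c,\qquad d_l\le\eta,\qquad S_{l+1}\ge\tfrac\rho2S_l\qquad(l_0\le l\le C^q).\tag{18}$$

**Logarithmic depth.** As in B.2, with probability at least $1-\delta/3-o(1)$,
$$d_l\le M_1(\rho e^{A/C})^{l/2}\qquad\text{for all inputs and all }l\le C^q.\tag{19}$$
Take $l_1=\lceil b_1\log C\rceil$, with $b_1$ so large that the right side is at most $C^{-b_0}$ for $l\ge l_1$.

For $l\le l_1+T$, (19) gives $d_l^2\le M_2\rho^l$. It also bounds the sum of $(d_l+C^{-1/3})^{1/4}$ over these layers by a constant. Multiplying the bounds of Lemma 2(iii) then gives $S_l\ge\rho^l/M_3$ for $l_0\le l\le l_1+T$.

**Polynomial depth.** Fix $0\le j<T$. Along the layers $l=l_1+j+iT$, consider
$$V_l\,e^{-p\lambda_+l}\quad\text{for each input},\qquad S_l^{-p}\,e^{p\lambda_-l}\quad\text{for }\mathbf x_0.\tag{20}$$
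Kill these processes when (19) or an event $\mathcal E$ fails. By Lemma 4 they are supermartingales. Their initial values are bounded by the previous step, because $l_1/C\to0$.

While (19) holds, the failure probabilities of the events $\mathcal E$ sum geometrically to $O(C^{2-b_0/2})+O(C^{-\infty})=o(1)$. Apply Ville's inequality to these finitely many processes. Except on an event of additional probability $\delta/3+o(1)$,
$$d_l^2\le M_4e^{\lambda_+l},\qquad S_l\ge e^{\lambda_-l}/M_4\qquad(l_0\le l\le C^q).$$
Lemma 1(ii) and (4) turn these bounds, together with $\mathcal V_2(u^l(\mathbf x_0))\ge c$ for $l\le l_0$, into (2).

**All depths.** Under the additional hypotheses, almost surely no tensor $u^l$ vanishes. By (8) and Ville's inequality, (19) then holds for all $l$, with a larger $M_1$. By (9), after increasing $b_1$, with probability $1-o(1)$ no event $\mathcal K_l$ with $l>l_1$ occurs.

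Let $h=\Omega(k_0)\,\mathsf n(\hat u^l(k_0))$. Keeping only the first channel,
$$S_{l+1}\ge\frac{c\,\Gamma_1^2|h_1|^2}{CQ}\,S_l\quad\text{outside }\mathcal K_{l+1},\qquad\mathcal V(y^{l+1})\ge\frac{|h_1|^2}{C\sigma^2}\,S_l.$$
The real or imaginary part of $h_1$ has variance at least $1/2$, and hence a bounded density. So $\mathbb E|h_1|^{-1/2}$ and $\mathbb E|\Gamma_1|^{-1/2}$ are bounded. For large $C$, Cauchy–Schwarz gives
$$\mathbb E\big[(S_l/S_{l+1})^{1/8}1_{\mathcal K_{l+1}^c}\big]\le C,\qquad\mathbb E\big(S_l/\mathcal V(y^{l+1})\big)^{1/8}\le C.\tag{21}$$

Since $p\le1/32$, (8) and (21) imply, for one block,
$$\mathbb EV'^2\le n^2V^2,\qquad\mathbb E\big[S'^{-2p}1_{\text{no }\mathcal K_l\text{ in the block}}\big]\le C^TS^{-2p}.$$
Increase $b_0$, and $b_1$ with it, so that $(n+C^{T/2})\,\mathbb P(\mathcal E^c)^{1/2}\le C^{-2}$. By Cauchy–Schwarz, the event $\mathcal E^c$ then contributes at most $C^{-2}V$ and $C^{-2}S^{-p}$ to the two block estimates.

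So, with $2\epsilon$ in place of $\epsilon$, the processes (20) are supermartingales when killed only at a failure of (19) or at an event $\mathcal K_l$. Ville's inequality now bounds $d_l$ and $S_l$ at all depths.

For $l\le C^3$, we pass to $\Delta_l$ as before. For $l>C^3$, apply Markov's inequality to (8) and (21), and sum over $l$. With probability $1-o(1)$, for all such $l$,
$$\|y^{l+1}-y^{*l+1}\|^2\le e^{\epsilon l/C}d_l^2,\qquad\mathcal V(y^{l+1}(\mathbf x_0))\ge e^{-\epsilon l/C}S_l.$$
This proves (2) for all $l$, with $3\epsilon$ in place of $\epsilon$. ∎

## Appendix D. Proof of Theorem 3

Here (R1) holds, $\phi_o\phi_e\ne0$, and we may assume $\rho\ge1/2$. Moreover $C\lambda_\pm\to\kappa_1-\tau\pm\epsilon$. Lemma 1 no longer guarantees contraction, so we need another way to reach the range of Lemma 4.

### D.1 Required lemmas

Let $r^*$ be the receptive field of $u^*$. It is a unit vector that does not depend on the position. Put $\pi_\alpha=r_\alpha\cdot r^*$ and
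$$m=\operatorname{avg}\pi_\alpha=1-d^2/2,\qquad\nu=\operatorname{avg}\pi_\alpha^2\le1.$$
The Fourier coefficients of $\pi$ are $\chi(k)\langle\hat u(k),u^*\rangle$. Also $\mathcal V(u)\le1-m^2$. Parseval's identity therefore gives
$$1-\nu\ge(1-\vartheta^2)(1-m^2).\tag{22}$$

**Lemma 5.** *There is a constant $l_0$ for which (18) holds w.o.p., uniformly in $\rho\in[1/2,1)$.*

**Proof.** By Lemma 2(i), w.o.p. one layer decreases $d^2$ by
$$(1-\rho)d^2+4\phi_e^2\operatorname{avg}_\alpha\mathbb E(X_\alpha U_1)_-,\tag{23}$$
up to $O(C^{-1/3})$. For Gaussian weights, (23) is a continuous function of $\rho\in[1/2,1]$ and of the $2n$ numbers $\pi_\alpha$ and $|r_\alpha-\pi_\alpha r^*|$. Restrict it to the compact set on which $\operatorname{avg}|r_\alpha|^2=1$, (22) holds, and $d\ge\eta/2$.

Suppose that (23) vanishes at a point of this set. Then $\rho=1$, and $x_{\alpha,1}g_1\ge0$ almost surely for every $\alpha$. So every $r_\alpha$ is a nonnegative multiple of $r^*$, which gives $\nu=1$ and $m\ge0$. By (22) we get $m=1$, contradicting $d\ge\eta/2$.

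Hence w.o.p. $d^2$ drops by a fixed positive amount whenever $d\ge\eta/2$. If $d<\eta/2$, then w.o.p. $d^+\le\eta$. So $d_l\le\eta$ from a constant depth on. The rest of (18) follows from Lemma 2 as in C.3. ∎

**Lemma 6.** *For every $b_1>0$ there is $b_2$ such that the following holds for large $C$. From any unit pair with $d\le1/8$, the distance after $L=\lceil b_1C\log C\rceil$ layers is at most $C^{-b_1}$ with probability at least $C^{-b_2}$.*

**Proof.** We use a change of measure. Let $\zeta=A_2/C$, where $A_2$ is a large constant. Under the new law $\tilde{\mathbb P}$, each layer draws its filters $w_c$ independently from $\mathcal N(0,I+\zeta r^*r^{*\top})$, with $r^*$ the current reference field.

By scale invariance, such a layer acts as an ordinary layer on the arrays $r^*$ and
$$\tilde r_\alpha=\frac{r_\alpha+(\sqrt{1+\zeta}-1)\pi_\alpha r^*}{\sqrt{1+\zeta\nu}}.$$
Their overlap is $\tilde m=m\sqrt{(1+\zeta)/(1+\zeta\nu)}$. If $d\le1$, then $m\ge1/2$, and (22) gives
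$$\tilde m\ge m+\tfrac\zeta{12}(1-\nu)\ge m+\tfrac\zeta{12}(1-\vartheta^2)(1-m).$$
So the squared distance between the arrays is at most $\big(1-\zeta(1-\vartheta^2)/12\big)d^2$. For $A_2$ large, Lemma 1(iii) yields $\tilde{\mathbb E}[d^+1_{\mathcal G}]\le e^{-1/C}d$.

Count layers from the start of the trial. The process $e^{l/C}d_l$, stopped on reaching $1$ and killed when $\mathcal G$ fails, is a supermartingale under $\tilde{\mathbb P}$. It starts at most at $1/8$. So the event $E=\{d_L\le C^{-b_1}\}$ has $\tilde{\mathbb P}(E)\ge1/2$.

The likelihood ratio of one filter has conditional second moment at most $(1-\zeta^2)^{-1/2}$. The total likelihood ratio $\Lambda$ thus satisfies
$$\mathbb E\Lambda^2\le(1-\zeta^2)^{-CL/2}\le C^{A_2^2b_1}.$$
By Cauchy–Schwarz, $\mathbb P(E)\ge\tilde{\mathbb P}(E)^2/\mathbb E\Lambda^2\ge\frac14C^{-A_2^2b_1}$. ∎

### D.2 Proof of Theorem 3(a)

Take $\epsilon<\tau-\kappa_1$, so that $\lambda_+\le-c/C$. Take $T,p,b_0$ from Lemma 4, and let $b_1=b_0+2+1/p$. We may assume that $q$ is large. Each statement below holds with probability $1-o(1)$.

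Fix an input. By Lemma 5, we may apply Lemma 6 in $\lceil C^{b_2+1}\rceil$ consecutive trials. So the first layer $l_*\ge l_0$ with $d_{l_*}\le C^{-b_1}$ satisfies $l_*\le C^{b_2+3}$. By Lemma 1(iii) and Markov's inequality, $d_{l_*+j}\le C^{1-b_1}$ for $0\le j<T$.

Start the processes (20) at each layer $l_*+j$. Kill them when $\mathcal E$ fails, and stop them when $d_l>C^{-b_0}$. By Ville's inequality, they stay below $C$ times their initial values. For the first process, this gives, until it is killed,
$$d_l\le(Cn)^{1/(2p)}C^{1-b_1}e^{\lambda_+(l-l_*-j)/2}\le C^{-b_0}e^{\lambda_+(l-l_*)/2}.$$
So the stopping condition is not met. While this bound holds, the failure probabilities of $\mathcal E$ up to depth $C^q$ sum to $O(C^{3-b_0/2})+O(C^{-\infty})=o(1)$.

By (18), $S_{l_*+j}\ge c\,4^{-l_*-j}$. Using both processes, we obtain for $l_*\le l\le C^q$
$$\log d_l^2\le\lambda_+l+C^{b_2+4},\qquad\log S_l\ge\lambda_-l-C^{b_2+4}.$$
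For $l\ge C^{b_2+6}$, the additive terms are $o(l/C)$. Lemma 1(ii) and (4) give the claim, with $2\epsilon$ in place of $\epsilon$. ∎

### D.3 Proof of Theorem 3(b)

Take $\epsilon<\kappa_1-\tau$, so that $\lambda_-\ge c/C$. Follow the input $\mathbf x_0$ in consecutive blocks of $T$ layers from $l_0$. Kill the process if (18) fails, which is negligible by Lemma 5. Until then, $S'\ge4^{-T}S$ in every block.

Call a block *quiet* if its incoming tensor has $\mathcal V(u)\le C^{-2b_0}/2$. For a quiet block, apply Lemma 4 with the reference $u^*=\mathsf n(\hat u(0))$. This is allowed because
$$\|u-u^*\|^2=2-2\|\hat u(0)\|\le2\mathcal V(u).$$
Since $\mathbb P(\mathcal E^c)=O(C^{-4})$, there is $c_1>0$ such that
$$\mathbb E\big[S'^{-p}1_{\text{not killed}}\big]\le\big(e^{-pT\lambda_-}+4^{pT}\,\mathbb P(\mathcal E^c)\big)S^{-p}\le e^{-c_1/C}S^{-p}.$$

Let $n_i$ be the number of non-quiet blocks among the first $i$, and let $A_3=1+pT\log4$. Then the killed process
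$$S_{l_0+iT}^{-p}\,\exp(c_1i/C-A_3n_i)$$
is a supermartingale with bounded initial value. With probability $1-o(1)$, it stays below $C$. Since $S_l\le1$, this gives
$$A_3n_i\ge c_1i/C-\log C$$
up to depth $C^q$. Hence $n_i\ge ci/C$ for $i\ge C^2$.

By Lemma 1(ii) and (4), w.o.p. the first layer of every non-quiet block has $\Delta_l\ge C^{-2b_0}/(4|\mathcal D|)$. Therefore
$$\frac1L\sum_{l\le L}\Delta_l\ge cC^{-2b_0-1}\qquad(C^3\le L\le C^q).$$
For $L<C^3$, it suffices that $\Delta_1\ge c$ w.o.p., which again follows from Lemma 1(ii) and (4). The claim holds with $b=2b_0+2$. ∎
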